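\documentclass[11pt,a4paper]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbf{1}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\urho}{\underline{\rho}}
\newcommand{\uR}{\underline{R}_0}
\newcommand{\ev}{\mathrm{ev}}
\newcommand{\const}{\mathrm{const}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\dv}{div}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\title{Efficient estimation of known variance components in gene expression data with arbitrarily many unknown confounders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Random effect models divide the covariance between gene expression samples into known and latent variance components. Because a latent factor can imitate any known one, the likelihood does not determine how much variance a known factor causes. Here we solve this problem, in the limit of proportionally many samples and genes, for factors that are assigned at random, such as genotypes in an experimental cross. We give a closed-form estimator that fits no latent variables and has valid confidence intervals even when there are as many confounders as samples. For the Gaussian latent variable model we prove local asymptotic normality at every effect size. It follows that the estimator is asymptotically minimax among all estimators, including the constant, and that the associated exact test is asymptotically maximin among all tests. Unknown confounders cost nothing when they are few compared to the number of samples, however strong they are. When their variances have a density, the information per sample is at most half the free Fisher information of that density, and tends to this value as the ratio of genes to samples grows. Measuring more genes then cannot make up for a lack of samples.
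\end{abstract}

\section{Introduction}

A genetic locus that affects thousands of genes leaves the same kind of trace in expression data as a hidden technical or environmental factor: both correlate the samples. Telling the two apart is a main purpose of the random effect models used in eQTL mapping \cite{kang,fusi}. Malik and Michoel \cite{mm} found an analytic restricted maximum-likelihood solution, \textsc{lvreml}, for such a model with known and latent variance components. It rests on a symmetry that moves any overlap between latent and known factors into the known component. As they point out, the same symmetry prevents the model from revealing the true overlap. They decide which known covariates matter from the variance each explains in a model without latent factors. This leaves open how the variance \emph{caused} by a known factor should be estimated, and how accurately it can be.

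Existing theory covers other situations. Methods for confounder adjustment with oracle guarantees assume that the latent factors are few and strong enough to be recovered \cite{sun,wang}. For independent samples with an unknown covariance between \emph{variables}, Li, Aue and Paul \cite{lap} and Robinson and Latimer \cite{rl} optimize the power of tests within families of spectral shrinkage statistics. Our statistics are close to those of \cite{lap}, and Hilbert transforms appear in the optimal shrinker of \cite{rl} as they do below. Those results concern detection within a given family of procedures. They give no lower bound over all procedures and no efficiency theory for a non-zero effect.

Here we supply both, for a covariate that is independent of the confounders and an unknown covariance between \emph{samples}. This covariance has of the order of $n^2$ free parameters and cannot be estimated consistently. We nevertheless determine the exact information that the data carry about the known variance component, and attain it with standard matrix operations.

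Several ingredients are borrowed. Comparing the spectral measure in one direction with the overall spectrum was used to detect confounding in \cite{js}. The effect of a rank-one signal on a resolvent is as in \cite{bgn}, the regularized combination of many moment conditions as in \cite{cf}, and calibration by redrawing the covariate as in \cite{crt}. Rotation-averaged likelihood ratios were analysed for a spike in white noise in \cite{omh}. Averaged eigenvector overlaps were computed in \cite{lp}, and rotations of pairs of eigenvectors are a tool of \cite{by}.

\section{Results}

\subsection{A closed-form estimator for the variance component of a randomized covariate}

Let $Y\in\R^{n\times m}$ hold the expression levels of $m$ genes in $n$ samples, where $n/m\to\gamma\in(0,1)$. For a known covariate $z\in\R^n$ we write
\begin{equation}\label{model}
Y=zv^T+Y_0,\qquad v\sim\N(0,\beta^2\I),\qquad b=n\beta^2 ,
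\end{equation}
with $z$, $v$ and $Y_0$ independent. The entries of $z$ are i.i.d.\ and sub-Gaussian, with mean zero and variance one. The parameter of interest is $b$, the size of the variance component $\beta^2zz^T$.

In the \emph{Gaussian latent variable model} of \cite{fusi,mm}, the columns of $Y_0$ are independent $\N(0,K_0)$ vectors, where $K_0=XAX^T+\sigma^2\I$ and $X$ holds $p$ latent factors. We allow any $p\le n$, so $K_0$ is any matrix with $K_0\succeq\sigma^2\I$. For a fixed $z$ one could then absorb $\beta^2zz^T$ into $K_0$. It is the independence of $z$ and $Y_0$ that identifies $b$.

The estimator does not need the Gaussian model. We only ask that the eigenvalue distribution of $Y_0Y_0^T/m$ converges to a probability measure $\rho$. For $r>0$ put
\[
g_r(x)=\frac1{x+r},\quad s(r)=\int g_r\,d\rho,\quad \urho=\gamma\rho+(1-\gamma)\delta_0,\quad q(r)=r\int g_r\,d\urho .
\]
Fix distinct numbers $r_1,r_2,\dots$ in a compact subset of $(0,\infty)$, write $g_j,s_j,q_j$ for the values at $r_j$, and define
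\begin{align}
(\Sigma_b)_{jl}&=\frac{2\cov_\rho(g_j,g_l)}{s_j^2s_l^2}+\frac{4b\gamma}{s_js_l}\int xg_jg_l\,d\rho+2b^2\gamma\, r_jr_l\int g_jg_l\,d\urho,\label{sigma}\\
I_b&=\sup_c\,\{2c^Tq-c^T\Sigma_bc\}\in(0,\infty],\label{info}
\end{align}
where $c$ runs over finitely supported vectors. A hat will mean that $\rho$ and $\gamma$ are replaced by the eigenvalue distribution of $C=YY^T/m$ and by $n/m$. For $j\le\lceil\log n\rceil$ compute
\[
\Delta_j=\frac{n}{z^Tg_j(C)z}-\frac{n}{z^T\diag(g_j(C))z}.
\]
Each $\Delta_j/\hat q_j$ estimates $b$. We combine them by regularized generalized least squares:
\begin{equation}\label{est}
\tilde b=\max(0,\Delta_1/\hat q_1),\quad \hat c=(\hat\Sigma_{\tilde b}+n^{-1/8}\I)^{-1}\hat q,\quad \hat I=\hat c^T\hat q,\quad \hat b=\hat c^T\Delta/\hat I .
\end{equation}
One eigendecomposition of $C$ serves for all covariates, and no latent dimension has to be chosen.

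The error $\hat b-b$ is asymptotically normal with variance at most $1/(nI_b)$, and $(n\hat I)^{-1/2}$ is a valid, possibly conservative, standard error (Theorem~\ref{thm:est}). Redrawing $z$ from its distribution gives a test of $b=0$ whose level is guaranteed at every sample size. The genes in $Y_0$ may be dependent and non-Gaussian.

\subsection{No estimator or test does better}

Our main result is that $I_b$ is the exact information per sample in the Gaussian latent variable model. Suppose that the eigenvalues of $K_0$ are disclosed and only its orientation is unknown. After averaging over orientations, the log-likelihood ratio of $b+t/\sqrt n$ against $b$ is
\[
tV_n^*-\tfrac12t^2I_b+o_P(1),\qquad V_n^*\Rightarrow\N(0,I_b),
\]
for every $b\ge0$ (Theorem~\ref{thm:lan}). Hence $\hat b$ is locally asymptotically minimax at every $b>0$. At $b=0$, its test attains the largest worst-case power against $b=t/\sqrt n$, which is $\Phi(t\sqrt{I_0}-z_\alpha)$. Here $\Phi$ is the standard normal distribution function and $\Phi(z_\alpha)=1-\alpha$.

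Apart from $K_0\succeq\sigma^2\I$, the only assumption is that the eigenvalue distribution of $K_0$ converges to some probability measure $\nu$. We need no eigenvalue gap, no bound on $\|K_0\|$ and no regularity of $\nu$.

The conclusions extend to each of $d=o(n)$ independent covariates with independent effects. For the estimator, the other covariates are a perturbation of $Y_0$ of rank $o(n)$, which does not change $\rho$. For the lower bound, they can be simulated and added to the data, so they cannot increase the information.

\subsection{Few confounders cost nothing, but a continuum of confounders limits the information}

At $b=0$ the information has a closed form in the Gaussian model (Theorem~\ref{thm:info}). With $\rho(x)$ the density of $\rho$ and $H_\rho(x)=\mathrm{p.v.}\int(x-x')^{-1}d\rho(x')$,
\begin{equation}\label{phi}
I_0=\frac12\int\phi^2\,d\rho,\qquad \phi(x)=2(1-\gamma)H_\rho(x)+\gamma x\bigl(3H_\rho(x)^2-\pi^2\rho(x)^2\bigr).
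\end{equation}

If $p=o(n)$, then $I_b=1/(2\gamma(\sigma^2+b)^2)$, the same as with no confounders at all. The marginal estimate used for screening in \cite{mm}, $\hat\beta^2=\frac{n}{n-1}|z|^{-2}(z^TCz/|z|^2-\tr C/n)$, behaves differently. With Gaussian $z$ and one pervasive factor, $K_0=\sigma^2\I+nxx^T$ and $|x|=1$, its error $n\hat\beta^2-b$ converges in law to $\chi^2_1-1$.

If instead $\nu$ has a density in $L^3$, then for all $b\geq0$ and $\gamma\in(0,1)$
\begin{equation}\label{ceiling}
I_b\le\frac{2\pi^2}{3}\int\nu(x)^3\,dx=\lim_{\gamma\to0}I_b .
\end{equation}
The bound is half of Voiculescu's free Fisher information of $\nu$ \cite{voi}, normalized to equal one for the standard semicircle law. If $K_0$ were known, the information would grow like $m/n$. When its orientation is unknown, the information saturates. For example, if the eigenvalues of $K_0$ are spread uniformly over an interval of length $L$, the minimax asymptotic standard error is at least $\sqrt{3/2}\,L/(\pi\sqrt n)$ at every ratio of genes to samples.

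\section{Discussion}

The symmetry described in \cite{mm} makes the division between known and latent variance arbitrary when the covariate is treated as fixed. Random assignment of the covariate makes the division identifiable, and it can then be estimated efficiently without learning a single latent factor.

The results have limits. Independence of $z$ and $Y_0$ is natural for randomized perturbations and for a locus in a cross that is not linked to other active loci. It fails in structured populations. We treat covariates with independent effects, and not the general effect covariance of \cite{mm}. The lower bound is a worst-case or average statement about the orientation of $K_0$, and in \eqref{ceiling} the limit $n\to\infty$ is taken first. The tuning constants in \eqref{est} were chosen to keep the proof simple, and we have not evaluated the method on data.

\section{Methods}

The Supplementary Methods contain the formal statements and proofs. Section~\ref{sec:est} expands $\hat b$ as a quadratic form. The lower bound uses two operations that the data cannot detect. The first changes signs along the singular vectors of $Y_0$. Averaging over it leaves only the diagonal of the score, which Section~\ref{sec:que} shows to be a function of the eigenvalues. The second moves signal between $zv^T$ and $Y_0$. Section~\ref{sec:lan} shows that the two together reduce the score to the statistics used in \eqref{est}.

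\clearpage
\setcounter{section}{0}\setcounter{equation}{0}
\renewcommand\thesection{S\arabic{section}}
\renewcommand\theequation{S\arabic{equation}}
\begin{center}{\LARGE\bf Supplementary Methods}\end{center}

\section{Preliminary results}

We write $\|\cdot\|$ for the operator norm, $\tau=n^{-1}\tr$, and $\|F\|_2^2=\tau(F^TF)$. Let $\V$ be the linear span of the functions $g_1,g_2,\dots$ attached to the grid $r_1,r_2,\dots$

\begin{lem}\label{lem:clt}
Let $\omega$ have independent entries with mean zero, variance one and uniformly bounded fourth moments. Let $J$ be symmetric, with $J_{aa}=0$ unless $\omega_a$ is Gaussian. If $\|J\|\to0$ and $2\tr J^2\to\kappa<\infty$, then $\omega^TJ\omega-\tr J\Rightarrow\N(0,\kappa)$.
\end{lem}
\begin{proof}
The form is affine in each non-Gaussian entry. Replacing these one at a time by Gaussians changes the characteristic function, at a fixed argument, by $O(\sum_a(J^2)_{aa}^{3/2})=O(\|J\|\tr J^2)$. For Gaussian entries, diagonalize $J$ and apply Lyapunov's theorem.
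\end{proof}

\begin{lem}\label{lem:lr}
Let $P$ be the law of a standard Gaussian vector $\xi$, and $Q$ the law of $(\I+F)\xi+h$, where $\|F\|\to0$ and $\tr F^TF+|h|^2=O(1)$. With $V=h^T\xi+\xi^TF\xi-\tr F$, we have $\log(dQ/dP)=V-\frac12\var V+o_P(1)$ under $P$.
\end{lem}
\begin{proof}
Put $D=F+F^T+FF^T$ and expand $-\frac12\log\det(\I+D)-\frac12(\xi-h)^T(\I+D)^{-1}(\xi-h)+\frac12|\xi|^2$ to second order in $D$. The result is $h^T\xi+\frac12(\xi^TD\xi-\tr D)-\frac12|h|^2-\frac14\tr D^2+o_P(1)$. The term $FF^T$ can be dropped because $\tr(FF^T)^2\to0$.
\end{proof}

\begin{lem}\label{lem:dense}
If $\mu$ is a measure on $[0,\infty)$ with $\int(1+x)^{-1}d\mu<\infty$, then $\V$ is dense in $L^2(\mu)$.
\end{lem}
\begin{proof}
If $h\perp\V$, the zeros of the analytic function $r\mapsto\int hg_r\,d\mu$ accumulate in $(0,\infty)$. It therefore vanishes identically, and $h=0$ by Stieltjes inversion.
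\end{proof}

\section{The model}

We use the following notation.
\begin{itemize}
\item $\gamma_n=n/m$, $G=Y_0/\sqrt m$ and $C_0=GG^T$.
\item $R=g_r(C)$, $R_0=g_r(C_0)$ and $\uR=g_r(G^TG)$. The argument $r$ is usually suppressed.
\item A check, as in $\check s,\check q,\check\Sigma_b$, means that $\rho$ and $\gamma$ are replaced by the eigenvalue distribution of $C_0$ and by $\gamma_n$. Thus $\check s=\tau(R_0)$ and $\check q=r\tr\uR/m=1-\tr(R_0C_0)/m$.
\end{itemize}
We write \eqref{model} as $Y/\sqrt m=G+uw^T$, with $u$ a multiple of $z$, and ignore the event $z=0$, on which $\hat b$ may be set to zero. The matrix $R-R_0$ has rank at most two and norm at most $1/r$. Hatted and checked spectral integrals differ by $O(1/n)$, uniformly over the grid.

\begin{lem}\label{lem:rank}
Put $a=u^TR_0u$ and $\chi=u^TR_0Gw$. Then
\begin{equation}\label{rank1}
\frac1{u^TRu}=\frac{(1+\chi)^2}{a}+r\,w^T\uR w .
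\end{equation}
If $|u|=1$, $y=G^Tu$ and $S=G^TG-yy^T$, then
\begin{equation}\label{sm}
g_r(S)=\uR+\frac{\uR yy^T\uR}{ra},\qquad g_r(S)y=\frac{G^TR_0u}{ra},\qquad y^Tg_r(S)y=\frac1{ra}-1 .
\end{equation}
\end{lem}
\begin{proof}
The vector $x=Ru$ satisfies $x=R_0\bigl(ku-(u^Tx)Gw\bigr)$ with $k=1-x^TGw-|w|^2u^Tx$. Taking inner products with $u$ and $Gw$ gives $(1+\chi)u^Tx=ka$ and $(1+\chi)k+(rw^T\uR w)u^Tx=1$, where we used $\I-G^TR_0G=r\uR$. Eliminating $k$ gives \eqref{rank1}. Eq.~\eqref{sm} is the Sherman--Morrison formula with $\uR y=G^TR_0u$ and $1-y^T\uR y=ra$.
\end{proof}

\section{Distribution of the estimator}\label{sec:est}

A \emph{loss} is a bounded, continuous, non-decreasing function $\ell\colon[0,\infty)\to[0,\infty)$.

\begin{thm}\label{thm:est}
Consider model \eqref{model} with parameter $b_n\to b\ge0$, and let the eigenvalue distribution of $C_0$ converge weakly in probability to a probability measure $\rho$.
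\begin{enumerate}
\item[(a)] If $Y_0$ is non-random, then $\sqrt n(\hat b-b_n)$ is tight and each of its limit laws is $\N(0,\kappa)$ with $\kappa\le1/I_b$. In general, for every loss,
\[
\limsup\E\,\ell\bigl(\sqrt n|\hat b-b_n|\bigr)\le\E\,\ell\bigl(|\N(0,1/I_b)|\bigr).
\]
\item[(b)] The interval $\hat b\pm z_{\alpha/2}(n\hat I)^{-1/2}$ has asymptotic coverage at least $1-\alpha$.
\item[(c)] Let $z'$ be an independent copy of $z$. Reject $b=0$ when $\hat b(Y,z)$ exceeds the conditional $(1-\alpha)$-quantile of $\hat b(Y,z')$ given $Y$. This test has level at most $\alpha$ for every $n$. Its power at $b_n=t/\sqrt n$, $t>0$, is at least $\Phi(t\sqrt{I_0}-z_\alpha)-o(1)$.
\end{enumerate}
\end{thm}
\begin{proof}
We may take $Y_0$ non-random. The general case follows by passing to subsequences along which the spectrum converges almost surely, conditioning on $Y_0$, and using Fatou's lemma. The notation $\tilde O$ hides powers of $\log n$.

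Take $u=z/\sqrt n$ and $w=\sqrt{b_n/m}\,\eta$, with $\eta$ standard Gaussian. Uniformly over the grid, $\check s$ is bounded away from zero, and
\[
a-\check s,\qquad u^T\diag(R_0)u-\check s,\qquad \chi,\qquad rw^T\uR w-b_n\check q
\]
are $O(n^{-1/2})$ in $L^2$. Also $|u^T\diag(R-R_0)u|\le(2/r)\max_iu_i^2=\tilde O_P(1/n)$. Expanding \eqref{rank1} gives $\sqrt n(\Delta-b_n\hat q)=\Xi+\tilde O_P(n^{-1/2})$, where the coordinate of $\Xi$ at $r$ is
\begin{equation}\label{xi}
\sqrt n\Bigl(-\frac{u^T(R_0-\diag R_0)u}{\check s^2}+\frac{2\chi}{\check s}+(rw^T\uR w-b_n\check q)\Bigr).
\end{equation}
The three terms are mutually uncorrelated. The covariances of the last two are the last two terms of $\check\Sigma_{b_n}$ in \eqref{sigma}. For symmetric $F$, the variance of $\sqrt n\,u^T(F-\diag F)u$ is $2\|F-\diag F\|_2^2\le2\|F-\tau(F)\I\|_2^2$. Hence $\cov\Xi\preceq\check\Sigma_{b_n}$.

Put $\check c=(\check\Sigma_{b_n}+n^{-1/8}\I)^{-1}\check q$ and
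\[
\check I=\check c^T\check q=\sup_c\{2c^T\check q-c^T\check\Sigma_{b_n}c-n^{-1/8}|c|^2\}.
\]
Inserting a fixed $c$ shows that $\liminf\check I\ge I_b>0$. Both $|\check c|$ and $\check I$ are $\tilde O(n^{1/8})$. Since $\tilde b-b_n=O_P(n^{-1/2})$, the resolvent identity gives $\hat c-\check c=\tilde O_P(n^{-1/4})$, and then $\hat I-\check I=\tilde O_P(n^{-1/4})$. Thus $\hat c/\hat I-\check c/\check I=\tilde O_P(n^{-1/8})$ and
\begin{equation}\label{lin}
\sqrt n(\hat b-b_n)=\check c^T\Xi/\check I+\tilde O_P(n^{-1/8}).
\end{equation}
The leading term is a centred quadratic form in $(z,\eta)$ with zero diagonal in $z$. Its matrix has norm $\tilde O(n^{-3/8})$ and its variance is $\kappa_n\le1/\check I$. Lemma~\ref{lem:clt} proves (a). Multiplying \eqref{lin} by $\check I^{1/2}=\tilde O(n^{1/16})$ and applying the lemma again proves (b).

The level in (c) holds because $z$ is independent of $Y$ when $b_n=0$. For $b_n=t/\sqrt n$, take a subsequence with $\kappa_n\to\kappa\le1/I_0$, so that $\sqrt n\,\hat b\Rightarrow\N(t,\kappa)$. Given $Y$, the statistic $\hat b(Y,z')$ obeys \eqref{lin} with $(Y,0)$ in place of $(Y_0,b_n)$. This replacement changes the weights $\check c/\check I$ by $\tilde O(n^{-1/8})$ and the resolvents by $O(n^{-1/2})$ in $\|\cdot\|_2$. It also deletes the last two terms of \eqref{xi}, which contributed $\tilde O(n^{-1/4})$ to $\kappa_n$. So the conditional law of $\sqrt n\,\hat b(Y,z')$ tends to $\N(0,\kappa)$. The power tends to $\Phi(t/\sqrt\kappa-z_\alpha)$, read as one if $\kappa=0$.
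\end{proof}

\section{Eigenvectors in the model without known covariates}\label{sec:que}

From now on the columns of $Y_0$ are independent $\N(0,K_0)$ vectors, $K_0\succeq\sigma^2\I$, and the eigenvalue distribution of $K_0$ converges weakly to a probability measure $\nu$. That of $C_0$ then converges to a probability measure $\rho$ determined by $\nu$ and $\gamma$ \cite{sil}. Its support avoids zero because $\gamma<1$. It has a continuous density, and its Stieltjes transform extends continuously to $(0,\infty)$ \cite{sc}. Put
\[
\Omega=K_0^{-1},\qquad T=\Omega^{1/2}C_0\Omega^{1/2},\qquad M=\gamma_n^{-1}(\Omega C_0\Omega-\Omega)=\gamma_n^{-1}\Omega^{1/2}(T-\I)\Omega^{1/2}.
\]
Since $T$ is a white Wishart matrix, $\|T\|$ and $\|M\|$ have bounded moments of all orders, and are bounded by a constant with probability tending to one.

\begin{lem}\label{lem:trace}
For fixed $r$ and non-random $F$ with bounded norm,
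\begin{equation}\label{loop}
\tr(\Omega FR_0C_0)=\check q\tr(FR_0)+O_P(1).
\end{equation}
Moreover $\tr M=O_P(1)$, and $\tau(MR_0)\to-s^2q$ in probability.
\end{lem}
\begin{proof}
The vector field $\Psi(Y_0)=FR_0Y_0$ on $\R^{n\times m}$ has
\begin{equation}\label{div}
\dv\Psi=m\check q\tr(FR_0)-\tr(R_0FR_0C_0),\qquad\langle\Omega Y_0,\Psi\rangle=m\tr(\Omega FR_0C_0).
\end{equation}
Two Gaussian integrations by parts give
\[
\E\bigl(\langle\Omega Y_0,\Psi\rangle-\dv\Psi\bigr)^2=\E\langle\Psi,\Omega\Psi\rangle+\E\tr\bigl((\nabla\Psi)^2\bigr).
\]
The matrices $R_0$, $R_0G$ and $G^TR_0G$ have bounded norm, and hence so does the $nm\times nm$ Jacobian $\nabla\Psi$. Both terms on the right are thus $O(nm)$, which proves \eqref{loop}.

The variable $\tr M$ has mean zero and variance $2mn^{-2}\tr\Omega^2=O(1)$. With $\partial_{ai}$ the derivative in $(Y_0)_{ai}$, integration by parts gives
\[
\E\tr(MR_0)=\frac1n\sum_{i,a,a'}\E\,\partial_{ai}\partial_{a'i}(R_0)_{aa'}=-\frac1{nm}\E\dv\bigl(R_0^2Y_0+\tr(R_0)R_0Y_0\bigr).
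\]
By \eqref{div}, $\dv(R_0^2Y_0)=-\partial_r\dv(R_0Y_0)=O(n^2)$. Also $\langle\nabla\tr R_0,R_0Y_0\rangle=-2\tr(R_0^3C_0)=O(n)$. Hence $\E\tau(MR_0)=-\E(\check s^2\check q)+O(1/n)$. Resampling one column of $Y_0$ changes $M$ and $R_0$ by matrices of rank at most two, and $\tr(MR_0)$ by $O(1)$ in $L^2$. The Efron--Stein inequality gives $\var\tau(MR_0)=O(1/n)$.
\end{proof}

Let $G=\sum_{i=1}^n\sqrt{\lambda_i}\,e_ie_i'^T$ be the singular value decomposition. In the rest of this section $F_{ij}=e_i^TFe_j$. We write $F^{\rm d}=\sum_iF_{ii}e_ie_i^T$. The next lemma says that the individual entries $\Omega_{ii}$ and $M_{ii}$, and not only their local averages, are asymptotically functions of $\lambda_i$.

\begin{lem}\label{lem:que}
For $F\in\{\Omega,M\}$ there is $\phi_F\in L^\infty(\rho)$ such that, for every bounded continuous $g$, in probability,
\[
\tau(Fg(C_0))\to\int\phi_Fg\,d\rho,\qquad\|F^{\rm d}-g(C_0)\|_2\to\|\phi_F-g\|_{L^2(\rho)} .
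\]
\end{lem}
\begin{proof}
By Lemma~\ref{lem:trace} and $R_0C_0=\I-rR_0$, the quantity $\tau(Fg(C_0))$ has a non-random limit for $g\in\V$. It is bounded by $\|F\|\tau(|g|(C_0))$. By Lemma~\ref{lem:dense}, the limit has the form $\int\phi_Fg\,d\rho$ with $\phi_F$ bounded, and the convergence extends to all bounded $g$ that are continuous $\rho$-almost everywhere. It remains to show that $\|F^{\rm d}\|_2^2\to\int\phi_F^2\,d\rho$. The lower bound follows from $\|F^{\rm d}\|_2^2\ge2\tau(Fg(C_0))-\tau(g(C_0)^2)$.

For the upper bound, divide $[0,L)$ into finitely many intervals of length at most $\delta<1$. Call the set $B$ of indices whose eigenvalues lie in one interval a block. Obtain $\bar F$ from $F^{\rm d}$ by replacing each $F_{ii}$ with its block average $\bar F_B$, or with zero if $\lambda_i\ge L$. Then $\|F^{\rm d}\|_2^2=\|\bar F\|_2^2+\|F^{\rm d}-\bar F\|_2^2$. The first paragraph and Jensen's inequality give $\|\bar F\|_2^2\le\int\phi_F^2\,d\rho+o_P(1)$. So it suffices to prove
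\begin{equation}\label{que}
\limsup\E\|F^{\rm d}-\bar F\|_2^2\le\const\,(\sqrt\delta+1/L).
\end{equation}
The indices with $\lambda_i\ge L$ contribute $O(1/L)$, because $|F_{ii}|\le\const(1+\|T\|)\Omega_{ii}$, $0\le\Omega_{ii}\le\sigma^{-2}$ and $\sum_i\lambda_i\Omega_{ii}=\tr T$.

Let $\E'$ be the expectation given the eigenvalues. Under it, the eigenvectors (with random signs) have density proportional to $\exp(-\frac m2\sum_i\lambda_i\Omega_{ii})$ with respect to Haar measure. Let $D_{ij}$ be the derivative along the rotation with $D_{ij}e_i=e_j$ and $D_{ij}e_j=-e_i$. Integration by parts gives, for smooth $\psi$,
\begin{equation}\label{ibp}
\E'D_{ij}\psi=m(\lambda_i-\lambda_j)\E'(\Omega_{ij}\psi).
\end{equation}
Taking $\psi=\Omega_{ij}$ yields
\begin{equation}\label{mono}
\E'\Omega_{jj}-\E'\Omega_{ii}=m(\lambda_i-\lambda_j)\E'\Omega_{ij}^2 .
\end{equation}
Thus $\E'\Omega_{ii}$ is monotone in $\lambda_i$, and its oscillations $o_B$ over the blocks satisfy $\sum_Bo_B\le\sigma^{-2}$.

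Now take $\psi=F_{ij}(F_{jj}-F_{ii})$ with $i\ne j$ in one block. Then
\[
D_{ij}\psi=(F_{jj}-F_{ii})^2-4F_{ij}^2+O(\delta\|F\|).
\]
The last term occurs only for $F=M$, and comes from $D_{ij}C_0=(\lambda_i-\lambda_j)(e_ie_j^T+e_je_i^T)$. By \eqref{ibp},
\[
\E'(F_{jj}-F_{ii})^2\le4\E'F_{ij}^2+\const\,\delta\,\E'\|F\|+2m|\lambda_i-\lambda_j|\,\E'\bigl(\|F\|\,|\Omega_{ij}F_{ij}|\bigr).
\]
Sum over $i,j\in B$ and use $\sum_{i,j\in B}F_{ij}^2\le|B|\,\|F\|^2$. By Cauchy--Schwarz and \eqref{mono}, the last term sums to at most $2(|B|^2o_B)^{1/2}(m\delta|B|\,\E'\|F\|^4)^{1/2}$. Dividing by $2|B|$,
\[
\sum_{i\in B}\E'(F_{ii}-\bar F_B)^2\le\const\,\bigl(1+\E'\|F\|^4\bigr)^{1/2}\Bigl(1+\delta|B|+\sqrt{m\delta|B|o_B}\Bigr).
\]
Since $\sum_B\sqrt{|B|o_B}\le\sqrt n/\sigma$, summing over blocks and taking expectations proves \eqref{que}.
\end{proof}

\section{The likelihood of the full model}\label{sec:lan}

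\subsection{Reduction by symmetry}

Fix $b\ge0$. Let $P_{n,t}$ be the law of $(Y,z)$ at parameter $b+t/\sqrt n$ when $K_0$ is replaced by $OK_0O^T$, with $O$ an unobserved Haar orthogonal matrix. The ratio $\bar L_t=dP_{n,t}/dP_{n,0}$ is measurable for the $\sigma$-field $\mathcal I$ of functions of $(C,z)$ that are invariant under all maps $(C,z)\mapsto(OCO^T,Oz)$.

Invariant functions have the same laws if we keep $K_0$ fixed and rotate $z$ instead, and we do so from now on. Thus $z=|z|u$, $u=\zeta/|\zeta|$, and at $t=0$
\[
Y/\sqrt m=G+uw^T,\qquad w=\sqrt{b'/m}\,\eta,\qquad b'=b|z|^2/n .
\]
Here $\omega=(\zeta,\eta)\in\R^{n+m}$ is standard Gaussian, and $\omega$, $G$, $|z|$ are independent. Call this law $P$. We have $|z|^2/n\to1$ in probability, and we ignore the event $|z|^2/n\notin[\frac12,2]$.

Let $\Pi_i$ project onto the plane spanned by $(e_i,0)$ and $(0,e_i')$, and let $\Pi_0$ project onto $\{0\}\times\ker G$. Let $\mathcal F$ be generated by $G$, $|z|$, $\Pi_0\omega$ and the unordered pairs $\pm\Pi_i\omega$, $i\ge1$. Changing the sign of $\Pi_i\omega$ applies the reflections $O=\I-2e_ie_i^T$ to $u$ and $O'=\I-2e_i'e_i'^T$ to $w$. Since $OGO'=G$, it sends $(C,z)$ to $(OCO^T,Oz)$. Hence
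\begin{equation}\label{IF}
\mathcal I\subset\mathcal F .
\end{equation}

We call a sequence of random variables \emph{quadratic} if it has the form
\[
V=n^{-1/2}(\omega^TJ\omega-\tr J)+o_P(1),
\]
where $J$ is a symmetric function of $G$ that commutes with $\Pi_0$ and has $\|J\|=O_P(1)$. Its \emph{even part} $V^\ev$ is the centred form with matrix $\sum_{i\ge0}\Pi_iJ\Pi_i$. Variances and covariances given $G$ will always refer to the forms, without the $o_P(1)$ term. A scale mixture of centred normal laws is normal only if the scale is constant. So by Lemma~\ref{lem:clt}, $V\Rightarrow\N(0,\kappa)$ if and only if $\var(V\mid G)\to\kappa$ in probability.

\begin{lem}\label{lem:even}
Let $V$ be quadratic, with $V\Rightarrow\N(0,\kappa)$ and $V^\ev\Rightarrow\N(0,\kappa')$. Let $L$ be a likelihood ratio with respect to $P$ such that $\log L=tV-t^2\kappa/2+o_P(1)$. Then $L$ is uniformly integrable and
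\[
\E(L\mid\mathcal F)=\exp(tV^\ev-t^2\kappa'/2)+o_P(1).
\]
\end{lem}
\begin{proof}
Uniform integrability holds because $L$ converges in law to a variable with mean one. We have $V-V^\ev=n^{-1/2}\sum_{i,j\ge1}\tilde J_{ij}+o_P(1)$, where $\tilde J_{ij}=\omega^T\Pi_iJ\Pi_j\omega$ for $i\neq j$ and $\tilde J_{ii}=0$. Given $\mathcal F$, this is a quadratic form in independent signs, and
\[
\|\tilde J\|\le2\|J\|\max_{i\geq1}|\Pi_i\omega|^2=O_P(\log n).
\]
Given $G$, the mean of $2\tr\tilde J^2/n$ is $\var(V\mid G)-\var(V^\ev\mid G)\to\kappa-\kappa'$. Its variance is $O(\|J\|^4/n)$, because entries without a common index are independent and $\sum_j\tr(\Pi_iJ\Pi_jJ)\le2\|J\|^2$. By Lemma~\ref{lem:clt}, the conditional law of $V-V^\ev$ given $\mathcal F$ tends in probability to $\N(0,\kappa-\kappa')$. Since $V^\ev$ is $\mathcal F$-measurable and tight, the claim follows by truncating $L$ and using uniform integrability.
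\end{proof}

\subsection{The Gaussian limit space}

Let $y$ and $S$ be as in Lemma~\ref{lem:rank}, and let $\mathcal G$ be generated by $z$ and $(\I-uu^T)G$. The matrix $S$ is $\mathcal G$-measurable. Given $u$, the vector $G^T\Omega u$ is independent of $(\I-uu^T)G$. Hence, given $\mathcal G$, the vectors $y$ and $w$ are independent, and
\begin{equation}\label{cond}
y\sim\N(y_*,\varsigma\I/m),\qquad y-y_*=\varsigma G^T\Omega u,\qquad\varsigma=1/u^T\Omega u .
\end{equation}
Here $\varsigma\ge\sigma^2$ converges in probability to $(\int x^{-1}d\nu)^{-1}$. The data depend on $(y,w)$ only through their sum:
\begin{equation}\label{data}
Y/\sqrt m=(\I-uu^T)G+u(y+w)^T .
\end{equation}

Let $\mu_n$ be the spectral measure of $S$ at $y$. By \eqref{sm}, $\int g_r\,d\mu_n\to1/(rs(r))-1$ for each $r>0$, and this limit vanishes as $r\to\infty$. Hence $(1+x)^{-1}\mu_n$ converges weakly in probability to a finite measure on $[0,\infty)$, which we write as $(1+x)^{-1}\mu$. For continuous $h=O((1+x)^{-1})$, eq.~\eqref{cond} gives
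\begin{equation}\label{ystar}
|h(S)y_*|^2=\int h^2d\mu-\varsigma\int h^2d\urho+o_P(1),\qquad\text{and hence}\qquad\mu\ge\sigma^2\urho .
\end{equation}

For $h=g_r$, and by linearity for $h\in\V$, define
\begin{align*}
U_1(h)&=\sqrt n\Bigl(y^Th(S)y+1-\frac1{r\check s}\Bigr)&&=-\frac{1}{rs^2\sqrt n}\,\zeta^T(R_0-\check s\I)\zeta+o_P(1),\\
U_2(h)&=\sqrt n\,y^Th(S)w&&=\frac{\sqrt{b\gamma}}{rs\sqrt n}\,\zeta^TR_0G\eta+o_P(1),\\
U_3(h)&=\sqrt n\Bigl(w^Th(S)w-\frac{b'}m\tr h(S)\Bigr)&&=\frac{b\gamma}{\sqrt n}\,(\eta^T\uR\eta-\tr\uR)+o_P(1).
\end{align*}
The expansions follow from \eqref{sm}. These statistics are quadratic and even, and converge jointly to three independent centred Gaussian families. We use the same symbols for the limits. Let $\mathcal H$ be their closed linear span, with the covariance as inner product and norm $\|\cdot\|_{\mathcal H}$. Conditioning on $(G,z)$ shows that
\begin{equation}\label{norms}
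\|U_2(h)\|_{\mathcal H}^2=b\gamma\int h^2d\mu,\qquad\|U_3(h)\|_{\mathcal H}^2=2b^2\gamma\int h^2d\urho .
\end{equation}
Put $U=U_1+2U_2+U_3$. The limits $r_jU(g_j)$ have covariance matrix $\Sigma_b$. By \eqref{rank1},
\begin{equation}\label{obs}
rU(g_r)=\sqrt n\Bigl(\frac1{u^TRu}-\frac1{\hat s}-b'\hat q\Bigr)+o_P(1),
\end{equation}
so $U(h)$ is $\mathcal I$-measurable up to $o_P(1)$.

We say that a quadratic $V$ has \emph{even limit} $\bar V\in\mathcal H$ if $\var(V^\ev-Z\mid G)\to\|\bar V-Z\|_{\mathcal H}^2$ in probability for every linear combination $Z$ of the $U_k(h)$. This notion is linear in $V$, and it implies $\cov(V,Z\mid G)\to\langle\bar V,Z\rangle$. The statistics
\begin{equation}\label{basic}
n^{-1/2}\zeta^T(F-\tau(F)\I)\zeta\ \ \text{for }F\in\{M,\Omega R_0C_0\},\qquad n^{-1/2}\zeta^T\Omega R_0G\eta\ \ \text{if }b>0
\end{equation}
have even limits. Indeed, taking even parts replaces $M$ and $\Omega$ by $M^{\rm d}$ and $\Omega^{\rm d}$. Lemma~\ref{lem:que} approximates these in $\|\cdot\|_2$ by fixed bounded continuous functions of $C_0$. Lemma~\ref{lem:dense}, applied to $\rho$ and to $x\rho$, then approximates the resulting forms by $U_1(h)$ and $U_2(h)$ respectively.

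\subsection{Equivalent descriptions of the alternative}

Fix $f,g\in\V$, with $f=g=0$ if $b=0$. Define a law $Q$ by changing the conditional law of $(y,w)$ given $\mathcal G$ in two steps. First increase $\varsigma$ in the covariance in \eqref{cond} by $t|z|^2n^{-3/2}$. Then apply the map
\begin{equation}\label{map}
(y,w)\mapsto(y+tn^{-1/2}\theta,\ w-tn^{-1/2}\theta),\qquad\theta=f(S)y+g(S)w .
\end{equation}
After the first step, $y+w$ has its law at parameter $b+t/\sqrt n$. The second step preserves $y+w$. By \eqref{data}, for every choice of $f$ and $g$,
\begin{equation}\label{same}
\bar L_t=\E(L\mid\mathcal I),\qquad L=dQ/dP .
\end{equation}

Apply Lemma~\ref{lem:lr}, given $\mathcal G$, to the standardized vector $(y,w)$, or to $y$ alone if $b=0$. The mean shift is bounded by \eqref{ystar}. We obtain $\log L=tV-\frac12t^2\var(V\mid\mathcal G)+o_P(1)$, where $V=V_0+N(f,g)$ and
\begin{align*}
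V_0&=\frac{m}{2\sqrt n}\Bigl(\frac{|y-y_*|^2}{\varsigma^2}-\frac1\varsigma\Bigr)=\frac{\sqrt n}2\,u^TMu,\\
N(f,g)&=\frac m{\sqrt n}\bigl(G^T\Omega u-w/b'\bigr)^T\theta-\frac1{\sqrt n}\tr\bigl(f(S)-g(S)\bigr),
\end{align*}
with $N=0$ if $b=0$. Given $\mathcal G$, both $V$ and $N$ are sums of a linear and a centred quadratic form in a standard Gaussian vector, the latter with a matrix of norm $O_P(n^{-1/2})$. Their conditional variances depend continuously on $\gamma_n$, $\varsigma$, $b'$, $|f(S)y_*|^2$ and normalized traces of polynomials in $f(S),g(S)$, all of which converge. So $V$ and $N$ are asymptotically normal with non-random variances. By \eqref{ystar}, the limiting variance of $N$ is at most
\begin{equation}\label{Nbound}
\const\Bigl(\int f^2d\mu+\int g^2d\urho\Bigr),
\end{equation}
with a constant that does not depend on $f$ and $g$.

\begin{lem}\label{lem:scores}
$V_0$ and $N=N(f,g)$ are quadratic and have even limits $\bar V_0$ and $\bar N$. These satisfy $\langle\bar V_0,r_jU(g_j)\rangle=q_j$ and, for $h\in\V$,
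\begin{equation}\label{shifts}
\begin{gathered}
\langle\bar N,U_1(h)\rangle=2\int hf\,d\mu,\qquad\langle\bar N,U_3(h)\rangle=-2b\int hg\,d\urho,\\
\langle\bar N,U_2(h)\rangle=b\int hg\,d\urho-\int hf\,d\mu .
\end{gathered}
\end{equation}
\end{lem}
\begin{proof}
Since $\tr M=O_P(1)$, $V_0$ is half the statistic in \eqref{basic} with $F=M$, up to $o_P(1)$. Its covariance with $rU(g_r)$ given $G$ is $-s^{-2}\tau(M(R_0-\check s\I))$, which tends to $q$ by Lemma~\ref{lem:trace}.

Let $b>0$. Eq.~\eqref{sm} gives
\begin{align*}
\gamma_nN(g_r,0)&=\frac{\sqrt n}{ra}\,u^T(\Omega R_0C_0-\check qR_0)u-\frac{U_2(g_r)}{b'}+o_P(1),\\
\gamma_nN(0,g_r)&=\sqrt n\,u^T\Omega R_0Gw+(u^T\Omega R_0C_0u)\,U_2(g_r)-\frac{U_3(g_r)}{b'} .
\end{align*}
By \eqref{loop}, the matrix $\Omega R_0C_0-\check qR_0$ has trace $O_P(1)$, and $u^T\Omega R_0C_0u\to qs$. Also $a\to s$. Up to $o_P(1)$, $N$ is therefore a fixed linear combination of the statistics \eqref{basic} and the $U_k(h)$, and so has an even limit.

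It follows that $N$ and $U_k(h)$ are jointly asymptotically normal. Apply only the map \eqref{map}, with $t=1$. The score of this perturbation is $N$, so by Le Cam's third lemma \cite{vw} it shifts the limit law of $U_k(h)$ by $\langle\bar N,U_k(h)\rangle$. The shift can also be read off from the definitions. The map changes $\check s$ by $O(1/n)$, and up to $o_P(1)$ it adds
\[
2y^Th(S)\theta,\qquad w^Th(S)\theta-y^Th(S)\theta,\qquad-2w^Th(S)\theta
\]
to $U_1(h)$, $U_2(h)$, $U_3(h)$. The terms that are bilinear in $y$ and $w$ are $O_P(n^{-1/2})$. The others converge to the right-hand sides of \eqref{shifts}.
\end{proof}

Let $V^*$ be the orthogonal projection of $\bar V_0$ onto the closure of $U(\V)$ in $\mathcal H$. By Lemma~\ref{lem:scores} and \eqref{info},
\[
\|V^*\|_{\mathcal H}^2=\sup_{h\in\V}\bigl\{2\langle\bar V_0,U(h)\rangle-\|U(h)\|_{\mathcal H}^2\bigr\}=I_b .
\]
In particular $I_b<\infty$. We now show that the freedom in \eqref{map} removes the rest of $\bar V_0$.

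\begin{lem}\label{lem:approx}
$V^*$ is a limit in $\mathcal H$ of elements $\bar V_0+\bar N(f,g)$ with $f,g\in\V$.
\end{lem}
\begin{proof}
If $b=0$, then $U_2=U_3=0$, so $U(\V)$ is dense in $\mathcal H$ and $V^*=\bar V_0$.

Let $b>0$. Taking even parts does not increase the variance. By \eqref{Nbound} and Lemma~\ref{lem:dense}, $\bar N$ therefore extends to a bounded linear map $L^2(\mu)\times L^2(\urho)\to\mathcal H$, for which \eqref{shifts} still holds. It suffices to show that $W=V^*-\bar V_0$ lies in its range. By \eqref{norms} there are $h_2\in L^2(\mu)$ and $h_3\in L^2(\urho)$ with
\[
\langle W,U_2(h)\rangle=\int hh_2\,d\mu,\qquad\langle W,U_3(h)\rangle=\int hh_3\,d\urho\qquad(h\in\V).
\]
Set $g=-h_3/(2b)$ and $f=bg\,(d\urho/d\mu)-h_2$. Since $d\urho/d\mu\le\sigma^{-2}$ by \eqref{ystar}, we have $f\in L^2(\mu)$. By \eqref{shifts}, $W-\bar N(f,g)$ is orthogonal to all $U_2(h)$ and $U_3(h)$. Both $W$ and $\bar N(f,g)$ are orthogonal to $U(h)=U_1(h)+2U_2(h)+U_3(h)$, the first by construction and the second by \eqref{shifts}. So the difference is also orthogonal to all $U_1(h)$, and is zero.
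\end{proof}

\subsection{The estimator is efficient}

\begin{thm}\label{thm:lan}
In the Gaussian latent variable model, let $K_0\succeq\sigma^2\I$ have limiting eigenvalue distribution $\nu$, and fix $b\ge0$. There are statistics $V_n^*$ such that, under $P_{n,0}$ and for every $t$ (with $t\ge0$ if $b=0$),
\begin{equation}\label{lan}
\log\frac{dP_{n,t}}{dP_{n,0}}=tV_n^*-\frac12t^2I_b+o_P(1),\qquad V_n^*\Rightarrow\N(0,I_b).
\end{equation}
Write $\E_{O,t}$ for the expectation with covariance $OK_0O^T$ and parameter $b+t/\sqrt n$.
\begin{enumerate}
\item[(a)] If $b>0$, then every sequence of estimators $T_n$ and every loss satisfy
\[
\lim_{k\to\infty}\liminf_{n\to\infty}\ \sup_{|t|\le k}\ \sup_O\ \E_{O,t}\,\ell\bigl(|\sqrt n(T_n-b)-t|\bigr)\ge\E\,\ell\bigl(|\N(0,1/I_b)|\bigr).
\]
\item[(b)] If $b=0$, then tests $\psi_n$ with $\limsup_n\sup_O\E_{O,0}\psi_n\le\alpha$ satisfy, for $t>0$,
\[
\limsup_n\ \inf_O\E_{O,t}\psi_n\le\Phi(t\sqrt{I_0}-z_\alpha).
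\]
\end{enumerate}
The estimator and the test of Theorem~\ref{thm:est} attain these bounds.
\end{thm}
\begin{proof}
Given $\delta>0$, use Lemma~\ref{lem:approx} to choose $f,g,h\in\V$ such that $\bar V=\bar V_0+\bar N(f,g)$ and $U(h)$ are within $\delta$ of $V^*$. These choices do not depend on $t$. Let $U_n$ be the $\mathcal I$-measurable version of $U(h)$ from \eqref{obs}, and put $\Lambda_k(x)=\min\{k,\exp(tx-t^2I_b/2)\}$. By \eqref{IF} and \eqref{same}, $\bar L_t=\E(\E(L\mid\mathcal F)\mid\mathcal I)$. Lemma~\ref{lem:even} and uniform integrability give
\[
\E|\bar L_t-\Lambda_k(U_n)|\le\E\bigl|\E(L\mid\mathcal F)-\Lambda_k(U_n)\bigr|\to\E\bigl|e^{t\bar V-t^2\|\bar V\|_{\mathcal H}^2/2}-\Lambda_k(U(h))\bigr| .
\]
The right side tends to zero as $\delta\to0$ and $k\to\infty$. Define $V_n^*$ as $U_n$ with $\delta=\delta_n\to0$ sufficiently slowly. Then $V_n^*\Rightarrow\N(0,I_b)$ and $\bar L_t=\exp(tV_n^*-t^2I_b/2)+o_P(1)$, which is \eqref{lan}.

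Suprema and infima over $O$ bound the Haar averages, which are expectations under $P_{n,t}$. For a family satisfying \eqref{lan}, the inequality in (a) is the H\'ajek--Le Cam local asymptotic minimax theorem \cite[Theorem~3.11.5]{vw}. The one in (b) follows from the Neyman--Pearson lemma and Le Cam's third lemma. The bounds are attained because Theorem~\ref{thm:est} applies to every sequence of orientations and every sequence $b_n\to b$.
\end{proof}

\section{Evaluation of the information}

\begin{thm}\label{thm:info}
Under the assumptions of Theorem~\ref{thm:lan}:
\begin{enumerate}
\item[(a)] $I_0$ is given by \eqref{phi}.
\item[(b)] If $\nu=\delta_{\sigma^2}$, in particular if $p=o(n)$, then $I_b=1/(2\gamma(\sigma^2+b)^2)$.
\item[(c)] If $\nu$ has a density in $L^3$, then \eqref{ceiling} holds for every $b\ge0$.
\end{enumerate}
\end{thm}
\begin{proof}
(a) Let $\phi=\phi_M$. By Lemmas~\ref{lem:trace} and \ref{lem:que}, $\int\phi\,d\rho=0$ and
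\begin{equation}\label{st}
\int\phi g_r\,d\rho=-s^2q=-(1-\gamma)s^2-\gamma rs^3 .
\end{equation}
For $h=-\sum_jc_jg_j/s_j^2$ we thus have $c^Tq=\int\phi h\,d\rho$ and $c^T\Sigma_0c=2\var_\rho h$. By Lemma~\ref{lem:dense}, the supremum \eqref{info} equals $\frac12\int\phi^2d\rho$. Continue \eqref{st} analytically to $r=-x-i0$, where $s=-H_\rho(x)+i\pi\rho(x)$. The imaginary part of the left side is $\pi\phi(x)\rho(x)$, and that of the right side gives the formula in \eqref{phi}.

(b) Since $I_b$ depends on $K_0$ only through $\nu$, we may take $K_0=\sigma^2\I$. The likelihood ratio in \eqref{lan} is then that for the variance of $m$ independent $\N(0,\sigma^2+b')$ observations. Their Fisher information is $m/(2(\sigma^2+b')^2)$, and division by $n$ gives the claim.

(c) We use the classical identities, valid for densities in $L^3$ and bounded Lipschitz $h$ (see \cite{voi}),
\[
\mathcal D(h):=\iint\frac{h(x)-h(x')}{x-x'}\,d\nu\,d\nu=2\int hH_\nu\,d\nu,\qquad\int H_\nu^2\,d\nu=\frac{\pi^2}3\int\nu(x)^3dx .
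\]
Define a linear map $h\mapsto\tilde h$ on $\V$ by $\tilde g_r(x)=1/(r+q(r)x)$. For bounded continuous $\psi$, eq.~\eqref{loop} with $F=\psi(K_0)(r\Omega+q\I)^{-1}$ gives $\tau(\psi(K_0)R_0)\to\int\psi\tilde g_r\,d\nu$. Taking $\psi=1$ gives $s=\int\tilde g_r\,d\nu$. Taking $\psi=\tilde h$ gives
\[
\int\tilde h^2d\nu=\lim\tau\bigl(\tilde h(K_0)h(C_0)\bigr)\le\|\tilde h\|_{L^2(\nu)}\|h\|_{L^2(\rho)},
\]
so the map is a contraction. The difference quotient of $\tilde g_r$ is $-q\tilde g_r(x)\tilde g_r(x')$, so $\mathcal D(\tilde g_r)=-qs^2$. By \eqref{st},
\[
\int\phi h\,d\rho=\mathcal D(\tilde h)\le2\|H_\nu\|_{L^2(\nu)}\|h\|_{L^2(\rho)}\qquad(h\in\V).
\]
Hence $I_0\le2\int H_\nu^2\,d\nu$. Since $\Sigma_b\succeq\Sigma_0$, we have $I_b\le I_0$, which proves the inequality in \eqref{ceiling}.

Finally let $\gamma\to0$ with $\nu$ fixed. Then $q\to1$ and $s=\int\tilde g_r\,d\nu\to\int g_r\,d\nu$, so $\rho\to\nu$ weakly. For fixed $c$, the expression in \eqref{info} tends to $2\mathcal D(h)-2\var_\nu h$, where $h=-\sum_jc_jg_j/(\int g_j\,d\nu)^2$. By Lemma~\ref{lem:dense} and $\int H_\nu\,d\nu=0$, the supremum of this limit over $h\in\V$ is $2\int H_\nu^2\,d\nu$. Thus $\liminf_{\gamma\to0}I_b$ is at least the upper bound.
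\end{proof}

\end{document}
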